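\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath, amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\Hank}{\mathcal{H}}
\newcommand{\Resp}{\mathcal{R}}
\newcommand{\ini}{\mathrm{ini}}
\newcommand{\f}{\mathrm{f}}
\newcommand{\data}{\mathrm{d}}
\newcommand{\Tini}{T_{\ini}}
\newcommand{\Tf}{T_{\f}}
\newcommand{\Lmax}{L_{\max}}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{prob}{Problem}

\title{\LARGE \bf A Short Proof of the Stevens--Coulson Sufficient Condition\\ for Unique Data-driven Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider predicting the output of an unknown discrete-time linear time-invariant (LTI) system from noise-free data that need not identify it. Stevens and Coulson gave a recursive predictor with the following guarantee. Suppose the initial trajectory is at least as long as the largest lag of an explaining system, and the predictor, run with that lag, returns an output. Then this output is the only possible response of every explaining system. We give a two-paragraph proof of their theorem that relies on no earlier result about behaviors. The proof subtracts the prediction from an actual response and applies the definition of the lag to the difference. In particular, it does not weave trajectories together. A small example illustrates the result.
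\end{abstract}

\section{Introduction}
Recorded trajectories of a dynamical system can take the place of a model when its future outputs are to be computed. This principle underlies data-driven simulation~\cite{simulation} and data-enabled predictive control~\cite{deepc}. The usual guarantees for these methods assume a persistently exciting input~\cite{willems}, so that the data describe the entire system. The informativity approach~\cite{informativity} asks for less: the systems that explain the data may differ, provided they agree on the question at hand.

Stevens and Coulson~\cite{source} brought this approach to prediction. Their algorithm computes one output sample at a time by solving a linear equation in a Hankel matrix. Their main result~\cite[Theorem 1]{source} says that if the initial trajectory and the algorithm's memory cover the lag of every explaining system, then a successful run yields the unique response of all these systems.

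The proof in~\cite{source} builds up a trajectory. Each predicted segment is shown to belong to every explaining system, and is attached to the past by the weaving lemma of~\cite[Lemma 3]{weaving}. Uniqueness is obtained separately, from a result on initial conditions in~\cite{simulation}. The resulting statement is then applied repeatedly, each time with a longer initial trajectory. One may ask: \emph{is it necessary to build a trajectory at all?}

The contribution of this paper is a proof that does not build one (Theorem~\ref{thm:main}). An explaining system always has \emph{some} response, because its state equation can be run forward. We take any such response and check that the algorithm reproduces it. This single comparison shows both that the prediction is a trajectory and that there is no other. The weaving lemma, the result on initial conditions, and the intermediate lemmas of~\cite{source} are not needed.

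The theorem and the algorithm belong to~\cite{source}, and the ingredients of our argument have precedents. Computing a long response in short pieces goes back to~\cite{weaving}. Our last step is the zero-input, one-step case of the uniqueness argument of~\cite{simulation}, and the same reading of the lag in terms of kernels appears in the converse part of~\cite[Lemma 2]{source}. The closest argument we know is that of De Persis and Tesi~\cite[Lemma 3]{templates}. For systems without inputs, they construct a linear map from past to future outputs and deduce that a single block prediction is exact. They also note that rich data are unnecessary when the trajectory lies in the image of the data matrix. Fazzi and Chiuso~\cite[Theorem 8]{fazzi} match a recursive predictor, step by step, with a fitted input-output model. Li et al.~\cite[Theorem 1]{li} subtract two solutions of the Hankel equation to prove uniqueness, assuming a kernel inclusion and data that span the behavior. Our proof constructs no past-to-future map or input-output model, and places no rank condition on the data.

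Section~\ref{sec:prelim} fixes the terminology, and Section~\ref{sec:problem} recalls the prediction problem. The algorithm, the theorem, and its proof are in Section~\ref{sec:main}. Section~\ref{sec:example} works through an example, and Section~\ref{sec:conclusion} concludes.

\noindent\textit{Notation:} We write $[a,b]$ for the integers from $a$ to $b$, and $(v,w)$ for the vector obtained by stacking $v$ on $w$. For a signal $w$, we set $w_{[a,b]}=(w(a),\dots,w(b))$, which is empty if $b<a$. A matrix with no rows or no columns has rank zero, and an empty linear combination is zero.

\section{Preliminaries}\label{sec:prelim}
We work with systems
\begin{equation}\label{eq:ss}
\begin{aligned}
x(t+1)&=Ax(t)+Bu(t),\\
y(t)&=Cx(t)+Du(t),
\end{aligned}
\end{equation}
for integers $t\geq0$, with $u(t)\in\R^m$ and $y(t)\in\R^p$. The \emph{behavior} $\B$ consists of the pairs $(u,y)$ that satisfy~\eqref{eq:ss} for some state sequence $x$. Their restrictions to $[0,k-1]$ are the \emph{trajectories} of length $k$, and form the set $\B_{[0,k-1]}$. A representation~\eqref{eq:ss} of $\B$ is \emph{minimal} if its state dimension is as small as possible, and that dimension is the \emph{order} of $\B$.

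For a minimal representation, let $\Obs_k$ be the matrix with block rows $C,CA,\dots,CA^{k-1}$. The \emph{lag} of $\B$ is
\begin{equation}\label{eq:lag}
\ell(\B)=\min\{k\geq0 \mid \rank\Obs_k=\rank\Obs_{k+1}\}.
\end{equation}

A \emph{window} of $(u,y)$ is a vector $(u_{[a,b]},y_{[a,b]})$. A window of a trajectory is again a trajectory, as one sees by starting~\eqref{eq:ss} from $x(a)$. Since~\eqref{eq:ss} is linear, so is any linear combination of equally long windows of trajectories of $\B$.

The \emph{Hankel matrix} $\Hank_k(w)$ of a finite signal $w$ has as its columns the vectors $w_{[a,a+k-1]}$, in order of increasing $a$. It has no columns if $w$ has fewer than $k$ samples.

\section{Problem Statement}\label{sec:problem}
The setting is that of~\cite{source}. An unknown behavior $\B^*$ has $m$ inputs and $p$ outputs, and we are given
\begin{itemize}
\item data $(u^\data,y^\data)\in\B^*_{[0,T-1]}$,
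\item an initial trajectory $(u^\ini,y^\ini)\in\B^*_{[0,\Tini-1]}$,
\item future inputs $u^\f\in\R^{m\Tf}$, and
\item upper bounds $L$ and $N$ on the lag and order of $\B^*$.
\end{itemize}
An \emph{explaining system} is a behavior with lag at most $L$ and order at most $N$ that has both $(u^\data,y^\data)$ and $(u^\ini,y^\ini)$ among its trajectories. Let $\Sigma$ be the set of explaining systems, denoted $\Sigma_\data\cap\Sigma_\ini$ in~\cite{source}. It contains $\B^*$. We put
\[
\Lmax=\max_{\B\in\Sigma}\ell(\B)\leq L .
\]
The set of \emph{responses} of $\B\in\Sigma$ is
\[
\Resp(\B)=\{v\in\R^{p\Tf}\mid (u^\ini,u^\f,y^\ini,v)\in\B_{[0,\Tini+\Tf-1]}\}.
\]

\begin{definition}[{\cite[Definition 1]{source}}]\label{def:inf}
The data are \emph{informative for unique prediction of $u^\f$ from $(u^\ini,y^\ini)$} if
(i) each $\B\in\Sigma$ has exactly one response, and
(ii) some vector is a response of every $\B\in\Sigma$.
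\end{definition}

\begin{prob}[\cite{source}]\label{prob}
Give a condition on the available information that guarantees (i) and (ii).
\end{prob}

\section{Informativity for Prediction}\label{sec:main}
The answer to Problem~\ref{prob} in~\cite{source} is a successful run of Algorithm~\ref{alg}. The algorithm has an integer parameter $\ell\in[0,\Tini]$. It sets $u=(u^\ini,u^\f)$ and extends $y^\ini$ to a signal $y$, one sample at a time. At time $s$ it uses the matrix
\begin{equation}\label{eq:H}
H_s=\begin{pmatrix}
\Hank_{\ell+1}(u^\data) & \Hank_{\ell+1}(u_{[0,s-1]})\\
\Hank_{\ell+1}(y^\data) & \Hank_{\ell+1}(y_{[0,s-1]})
\end{pmatrix}
\end{equation}
and the equation
\begin{equation}\label{eq:step}
(u_{[s-\ell,s]},\,y_{[s-\ell,s]})=H_s\,g_s ,
\end{equation}
in which $g_s$ and the last block $y(s)$ are unknown.

\begin{algorithm}[htb]
\caption{\textsc{PredictAndWeave}~\cite[Algorithm 2]{source}}\label{alg}
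\begin{algorithmic}
\State \textbf{Input:} $u^\data,y^\data,u^\ini,y^\ini,u^\f,\ell$
\State $u\gets(u^\ini,u^\f)$, \quad $y_{[0,\Tini-1]}\gets y^\ini$
\For{$s=\Tini,\dots,\Tini+\Tf-1$}
  \If{some $g_s$ solves all but the last $p$ rows of~\eqref{eq:step}}
    \State choose any such $g_s$
    \State $y(s)\gets$ the last $p$ entries of $H_sg_s$
  \Else
    \State \textbf{return} null
  \EndIf
\EndFor
\State \textbf{return} $y^\f=y_{[\Tini,\Tini+\Tf-1]}$
\end{algorithmic}
\end{algorithm}

We have only written out the calls to the subroutine \textsc{Predict} of~\cite{source} and counted time from the start of the initial trajectory. The block rows of $H_s$ are the matrices called $U_\mathrm{p},U_\f,Y_\mathrm{p},Y_\f$ there. As in~\cite{source}, the columns of $H_s$ may contain earlier predictions.

The case $\ell=\Lmax$ of the next statement is~\cite[Theorem 1]{source}. Allowing a larger $\ell$ costs nothing, and permits the known value $\ell=L$ whenever $\Tini\geq L$.

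\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:problem}, let $\Lmax\leq\ell\leq\Tini$. If Algorithm~\ref{alg} returns a vector $y^\f$, then $\Resp(\B)=\{y^\f\}$ for every $\B\in\Sigma$. Thus the data are informative for unique prediction of $u^\f$ from $(u^\ini,y^\ini)$, and $y^\f$ is the unique prediction.
\end{theorem}

\begin{proof}
Fix $\B\in\Sigma$, with minimal representation~\eqref{eq:ss} and lag $\lambda\leq\ell$. Starting~\eqref{eq:ss} from a state that generates $(u^\ini,y^\ini)$ and applying $u$ produces a response, so $\Resp(\B)$ is nonempty. It therefore suffices to take any $v\in\Resp(\B)$ and show that $\hat y=(y^\ini,v)$ equals $y=(y^\ini,y^\f)$.

The two signals agree before time $\Tini$. Suppose they agree before time $s\in[\Tini,\Tini+\Tf-1]$. Then every column of $H_s$ is a window of $(u^\data,y^\data)$ or of $(u,\hat y)$, both of which are trajectories of $\B$. By~\eqref{eq:step},
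\[
(u_{[s-\ell,s]},\,\hat y_{[s-\ell,s]})-H_sg_s=\big(0,\dots,0,\ \hat y(s)-y(s)\big).
\]
The left side is a linear combination of windows of these trajectories. Hence the right side lies in $\B_{[0,\ell]}$, and its input is zero. If $z$ is its state at time $\ell-\lambda$, its last $\lambda+1$ outputs are
\[
\Obs_{\lambda+1}z=\begin{pmatrix}\Obs_\lambda z\\ CA^\lambda z\end{pmatrix}=\begin{pmatrix}0\\ \hat y(s)-y(s)\end{pmatrix}.
\]
By~\eqref{eq:lag}, $\Obs_{\lambda+1}$ has the same rank as its upper block $\Obs_\lambda$, and so the same kernel. Thus $\Obs_\lambda z=0$ forces $\hat y(s)=y(s)$, and $\hat y=y$ by induction.
\end{proof}

The proof never has to show that a partial prediction is a trajectory, because the induction hypothesis identifies it with part of one. This is why no weaving occurs. Since $\B$ stays fixed, there is also no need to follow the set of explaining systems as predictions are appended. The vectors $g_s$ were arbitrary solutions, so under the hypotheses of the theorem the output does not depend on their choice.

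The guarantee for block prediction~\cite[Lemma 6]{source}, from which the theorem is derived there, now follows from it. That predictor writes the window of $(u,y)$ on $[\Tini-\ell,\Tini+\Tf-1]$ as a linear combination of windows of the data and of the initial trajectory. Keeping only the rows for times $[s-\ell,s]$ gives a solution of~\eqref{eq:step} for each $s$. Its output is therefore a possible output of Algorithm~\ref{alg}, and Theorem~\ref{thm:main} applies when $\Lmax\leq\ell\leq\Tini$.

\section{Numerical Example}\label{sec:example}
Let $m=p=L=N=1$, and let $\B^*$ be given by $(A,B,C,D)=(2,1,1,0)$. Take the data $u^\data=(1,1,1)$, $y^\data=(0,1,3)$ and the initial trajectory $u^\ini=1$, $y^\ini=2$. For every $d\in\R$, the system $(A,B,C,D)=(2,1+d,1,d)$ explains both, with initial states $-d$ and $2-d$, respectively. It obeys
\begin{equation}\label{eq:family}
y(t+1)=2y(t)+(1-d)\,u(t)+d\,u(t+1),
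\end{equation}
so the data do not identify $\B^*$. Here $\Lmax=\Tini=1$.

Run Algorithm~\ref{alg} with $\ell=1$ and $u^\f=(1,1,1)$. The first two columns of every $H_s$ are $h_1=(1,1,0,1)$ and $h_2=(1,1,1,3)$. If $y(s-1)=a$, then
\[
(1-a)h_1+a\,h_2=(1,1,a,2a+1)
\]
solves~\eqref{eq:step}. The algorithm returns $y^\f=(5,11,23)$. By Theorem~\ref{thm:main} this is the only response of every explaining system, as~\eqref{eq:family} confirms for the systems above.

If the first future input is changed to $0$, then~\eqref{eq:step} requires the input window $(1,0)$ to be a multiple of $(1,1)$, and the algorithm returns null. In this instance prediction is impossible, since~\eqref{eq:family} gives the first future output $5-d$.

\section{Conclusion}\label{sec:conclusion}
We proved the sufficient condition of Stevens and Coulson by comparing their predictor with an arbitrary response of a fixed explaining system. The argument uses linearity, time invariance, and the rank equality that defines the lag. Like the original theorem, it concerns noise-free LTI data and makes no general claim about runs that return null.

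\end{document}
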